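# Sharp Worst-Case Residual Errors of PI-Type Update Laws, and Optimality of the Static Law at Equal DC Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update laws with $\sigma$-modification leave a residual error even without unstructured uncertainty. We compute the supremum of this error over all time-varying regressors for a class of linear update laws with scalar gains. The class contains the proportional integral (PI) law with any positive feedthrough, its fractional versions of order below one, and the stable laws with feedthrough and interlacing real poles and zeros. The formula is exact when the matrices $P$ and $Q$ of the Lyapunov equation are proportional. For every other stable error system it holds up to a factor that is independent of the update law. For short memory it reduces to a Szegő integral, and for long memory the worst case is a burst of finite duration. We also show, for every plant, that no stable linear law with positive definite feedthrough and DC gain has a smaller worst-case residual error than the static law with that DC gain. If $P$ and $Q$ are proportional, memory is strictly harmful for almost all weights.

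## 1. Introduction

The $\sigma$-modification of Ioannou and Kokotović (1984) keeps the calculated weights of an adaptive controller bounded by letting them decay. What has been learned is thereby forgotten, and the error may return in bursts, see Hsu and Costa (1987). Filters in the update law are a classical way to shape the adaptation, see Landau (1979). Kaufmann and Reger (2024) study a PI law with $\sigma$-modification and find a feedthrough gain at which the integrator becomes redundant. The resulting static update law is a form of nonlinear damping, compare Krstić et al. (1995). They bound its residual error from above, and they compare it with the PI law by simulation and for a constant regressor.

This leaves open how large the residual error can really be and which update law makes it smallest. Upper bounds alone cannot rank two laws. Sanei and French (2004) combine upper and lower estimates to compare dead-zone and projection designs. Rodrigues and Oliveira (2026) assess the tightness of their error bounds on linear special cases. Ho (2026) obtains the exact minimax value of a scalar discrete-time problem, optimized over all controllers. We are not aware of an exact worst-case value for the PI law or its higher-order relatives.

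The present paper gives such a value. Section 2 defines the worst-case residual error, without unstructured uncertainty and over all regressors. Section 3.1 computes it for scalar-gain laws described by a nonnegative kernel. The result is exact if $Q$ is a multiple of $P$, and otherwise holds up to a factor that depends only on $P$ and $Q$. Section 3.2 gives a frequency-domain form, and Section 3.3 evaluates the result for all scalar gains of the PI law. Section 3.4 proves optimality of the static law at equal DC gain, with matrix gains allowed. Section 3.5 shows, for proportional $P$ and $Q$, that higher-order interlacing laws are strictly worse than the matching PI law. Section 4 treats the example of Kaufmann and Reger (2024).

We borrow three ideas: the energy balance of hyperstability theory (Landau, 1979), Schur's test for positive kernels, and Szegő's extremal problem (Grenander and Szegő, 1958). The main additional step is to account for the fact that the energy of the plant cannot be negative. This leads to an obstacle problem, whose solution supplies both the worst regressor and the matching upper bound.

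*Notations.* The norm $\|\cdot\|$ is Euclidean. Convolution is written as $*$ and the Laplace transform as $\mathcal L$. A function is called vanishing if it is measurable, bounded and tends to zero as $t\to\infty$. Integrals without limits extend over $[0,\infty)$.

## 2. System and Assumptions

With the adaptive control inserted, the single-input error system is

$$\dot e=Ae+B\big((W-\hat W)^\top\beta(t,e)+\eta\big).\tag{1}$$

Here $A\in\mathbb R^{n\times n}$ is Hurwitz, $0\ne B\in\mathbb R^n$, the weights $0\neq W\in\mathbb R^{n_\beta}$ are constant, and $\eta$ is bounded. Let $P$ and $Q=-(A^\top P+PA)$ be symmetric and positive definite. Let $0<\underline a\le\bar a$ be the best constants in

$$2\underline aP\le Q\le2\bar aP.\tag{2}$$

We put $V=e^\top Pe$, $y=B^\top Pe$ and $q=\beta y$. Then

$$\dot V=-e^\top Qe+2p+2y\eta,\qquad p=q^\top(W-\hat W).\tag{3}$$

**Assumption 1.** The regressor $\beta$ is measurable, and $\|\beta(t,e)\|\le\alpha_\beta(\|e\|)$ for some non-decreasing function $\alpha_\beta$.

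**Remark 2.** Regressors depend on time whenever the reference model moves. Our lower bounds use this freedom. It can be traded for one more state $\dot e_0=-\bar ae_0$, by reading the time from $\ln|e_0|$. The resulting regressor is autonomous and bounded, though in general discontinuous at $e_0=0$.

A *linear update law* is

$$\hat W=Kq+f*q+\rho,\qquad F(s)=K+\mathcal L(f)(s),\tag{4}$$

with an integrable matrix kernel $f$ and a vanishing free response $\rho$. Its feedthrough is $K$ and its DC gain is $F(0)$. The static law is $\hat W=Kq$.

**Definition 3.** The *worst-case residual error* $r\in[0,\infty]$ is given by $r^2=\sup\limsup_{t\to\infty}V(t)$. The supremum is taken over all regressors satisfying Assumption 1, all free responses, and all solutions of (1), (4) on $[0,\infty)$ with $\eta\equiv0$.

Our lower bounds use only free responses generated by a bounded past of $q$. For rational $F$, these are ordinary initial states.

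**Assumption 4.** The transfer matrix is a scalar function, also denoted by $F$, times the identity, and

$$F=\frac{k}{1-G}\quad\text{(lag)}\qquad\text{or}\qquad F=k(1-G)\quad\text{(lead)}.\tag{5}$$

Here $k>0$ and $G=\mathcal L(g)$, with $g\ge0$ and $b:=1-\int g>0$.

**Remark 5.** The PI law $\hat W=kq+\gamma\int_0^t(q-\sigma\hat W)\,\mathrm d\theta$ with $\gamma,\sigma>0$ has $F=(ks+\gamma)/(s+\gamma\sigma)$. For every $k>0$ it satisfies Assumption 4 with

$$g(t)=(\nu-\mu)\mathrm e^{-\nu t},\quad b=\frac\mu\nu,\quad \mu=\min\{\gamma\sigma,\gamma/k\},\quad\nu=\max\{\gamma\sigma,\gamma/k\}.\tag{6}$$

The assumption persists if $s$ is replaced by $s^\alpha$ with $0<\alpha<1$, because $1/(s^\alpha+\nu)$ is the transform of a nonnegative Mittag-Leffler kernel. It also holds for every *interlacing* law, meaning that $F/k$ or $k/F$ equals $\prod_i(s+\mu_i)/(s+\nu_i)$ with $0<\mu_1<\nu_1<\mu_2<\dots$. Indeed, all residues of this product are negative. A symmetric matrix factor $K_\mathrm b>0$ in $F$ is absorbed by rescaling $\beta$, which replaces $\|W\|^2$ below by $W^\top K_\mathrm b^{-1}W$.

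## 3. Results

### 3.1 Worst-Case Residual Error

For $a>0$ and functions $x$ on $[0,\infty)$, let

$$(G^+x)(\tau)=\int_0^\infty g(\theta)x(\tau+\theta)\,\mathrm d\theta,\qquad (G_a^-x)(\tau)=\int_0^\tau\mathrm e^{2a\theta}g(\theta)x(\tau-\theta)\,\mathrm d\theta.$$

The variable $\tau$ will be the time remaining until the peak of the error. By Lemma 14 in the Appendix, the obstacle equation

$$x=\min\Big\{1,\ \tfrac12\big(b+G^+x+G_a^-x\big)\Big\}\tag{7}$$

has exactly one solution $x_a$ with values in $[0,1]$. Iterating (7) from zero converges to it geometrically. Define

$$R(a)=\frac{\|W\|^2\,x_a(0)^2}{a\,b\,F(0)}.\tag{8}$$

We also write

$$\tilde x=b-x+G^+x,\qquad J_a(x)=2\int\mathrm e^{-2a\tau}x\tilde x\,\mathrm d\tau.\tag{9}$$

**Theorem 6.** Let Assumption 4 hold. For every plant and every $n_\beta\ge1$,

$$\frac{\underline a}{\bar a}\,R(\underline a)\le R(\bar a)\le r^2\le R(\underline a).\tag{10}$$

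In particular, $r^2=R(a)$ if $Q=2aP$.

**Proof.** The first inequality holds because $x_a(0)$ is non-decreasing in $a$.

*Step 1: a common form.* Put $z=W-\hat W$ in the lag case and $z=F(0)q$ in the lead case. In both cases there is a vanishing $\rho_1$ with

$$bF(0)\,p=z^\top\big(bW+\rho_1-z+g*z\big).\tag{11}$$

In the lag case, this follows from $kq=(\hat W-\rho)-g*(\hat W-\rho)$ and $k=bF(0)$, with $\rho_1=W\int_t^\infty g-\rho+g*\rho$. In the lead case, it follows from $b(W-\hat W)=bW-b\rho-z+g*z$.

*Step 2: the upper bound.* Let $a=\underline a$ and $x=x_a$, and take the weight $m$ from Lemma 14. Fix $t$ and put $U(\tau)=\mathrm e^{-2a\tau}V(t-\tau)$. By (2) and (3), $-U'(\tau)\le2\mathrm e^{-2a\tau}p(t-\tau)$. Multiply by the non-decreasing function $\mathrm e^{2a\tau}m(\tau)$ and integrate by parts. Since $U\ge0$ and $m(0)=1$, we get

$$V(t)\le m(t)V(0)+2\int_0^tm(\tau)p(t-\tau)\,\mathrm d\tau.\tag{12}$$

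For $\tau\le t$, let $\zeta(\tau)=\|z(t-\tau)\|$ and $h(\tau)=b\|W\|+\|\rho_1(t-\tau)\|$. Set both to zero for $\tau>t$. Then (11) gives $bF(0)p(t-\tau)\le\zeta(h-\zeta+G^+\zeta)$. For the last term we use

$$2\zeta(\tau)\zeta(\tau')\le\frac{x(\tau')}{x(\tau)}\zeta(\tau)^2+\frac{x(\tau)}{x(\tau')}\zeta(\tau')^2.$$

Fubini's theorem, (9) and Lemma 14(c) yield

$$2\int m\zeta\,G^+\zeta\le\int\frac{\zeta^2}{x}\big(m\,G^+x+g*(mx)\big)=\int\frac{m\zeta^2}{x}(2x-b).$$

Since $2h\zeta-b\zeta^2/x\le xh^2/b$, inequality (12) implies

$$V(t)\le m(t)V(0)+\frac1{b^2F(0)}\int_0^tm(\tau)x(\tau)\big(b\|W\|+\|\rho_1(t-\tau)\|\big)^2\mathrm d\tau.\tag{13}$$

The weight $m$ is integrable and vanishing. Hence the right-hand side tends to $\|W\|^2F(0)^{-1}\int mx$, which equals $R(a)$ by Lemma 14(d).

*Step 3: the lower bound.* Let $x:[0,\infty)\to(0,1]$ be any continuous non-decreasing function. We show

$$r^2\ge\frac{\|W\|^2}{bF(0)}J_{\bar a}(x).\tag{14}$$

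The choice $x=x_{\bar a}$ then finishes the proof, by Lemma 14(d).

Since $1-x$ is non-increasing, $\tilde x=(1-x)-G^+(1-x)$ lies in $[0,1]$. Let $g_*=g+g*g+\dots$, which is nonnegative and integrable. Iterating the last identity gives

$$1-x(\tau)=\tilde x(\tau)+\int g_*(\theta)\tilde x(\tau+\theta)\,\mathrm d\theta.$$

In this step, signals are defined on all of $\mathbb R$. Choose a continuous $v_0$ supported in an interval $[-\Lambda_0,0]$, with $0\le v_0(-\tau)\le\tilde x(\tau)$. Put $w_0=v_0+g_**v_0$. Then $w_0(-\tau)\le1-x(\tau)$ for $\tau\geq0$. For positive times, $w_0=g*w_0$. As $\int g<1$, it follows that $w_0\le1-x(0)$ everywhere.

For $\varepsilon>0$ and a period $\Lambda>\Lambda_0$, set

$$v=\varepsilon+\sum_{j\in\mathbb Z}v_0(\cdot-j\Lambda),\qquad\phi=1-v-g_**v.$$

On $[-\Lambda_0,\Lambda-\Lambda_0]$ we have $\phi\ge1-w_0-\delta$, where $\delta=\varepsilon/b+\int_{\Lambda-\Lambda_0}^\infty g_*$. So $\phi>0$ once $\delta<x(0)$. Moreover, $b-\phi+g*\phi=v$.

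In the lag case take $q=vW/k$, whose periodic response satisfies $W-\hat W=\phi W$. In the lead case take $q=\phi W/F(0)$, which gives $W-\hat W=vW/b$. In both cases $p=\|W\|^2\phi v/(bF(0))>0$. Lemma 15 therefore gives

$$r^2\ge\frac{2\|W\|^2}{bF(0)}\int\mathrm e^{-2\bar a\tau}\big(x(\tau)-\delta\big)v_0(-\tau)\,\mathrm d\tau.$$

Let $\delta\to0$, and then let $v_0(-\tau)$ increase to $\tilde x(\tau)$ for $\tau>0$. This proves (14). $\square$

**Remark 7.** Estimate (13) also bounds the transient and excludes finite escape. It extends to $|\eta|\le\eta^\star$. For $0<a<\underline a$ we have $2y\eta\le2(\underline a-a)V+c$ with $c=B^\top PB\,\eta^{\star2}/(2(\underline a-a))$. Step 2 then gives $\limsup V\le R(a)+c\int m$. We do not claim that this extension is sharp.

### 3.2 Frequency-Domain Formula

For a transfer function $H$, denote the Poisson-weighted geometric mean of its real part on the line $\operatorname{Re}s=-a$ by

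$$\mathcal G_a(H)=\exp\left(\frac1\pi\int_{-\infty}^\infty\frac{a\,\ln\operatorname{Re}H(\mathrm j\omega-a)}{a^2+\omega^2}\,\mathrm d\omega\right).$$

Put $R_\mathrm S(a)=\|W\|^2/(4a\,\mathcal G_a(F))$.

**Theorem 8.** Let $F$ be scalar and rational, with $F(\infty)>0$.

(a) If Assumption 4 holds and $\int\mathrm e^{2a\theta}g(\theta)\,\mathrm d\theta\le1$, then $R(a)=R_\mathrm S(a)$.

(b) If $F$ has no pole in $\operatorname{Re}s\ge-\underline a$ and $\operatorname{Re}F(\mathrm j\omega-\underline a)>0$ for all $\omega$, then $r^2\le R_\mathrm S(\underline a)$.

(c) If $\operatorname{Re}F(\mathrm j\omega)>0$ for all $\omega$, then there is $a_0>0$, depending only on $F$, such that $r^2=R_\mathrm S(a)$ for every first-order plant $A=-a$ with $a\le a_0$.

Parts (b) and (c) do not require Assumption 4.

**Proof.** Let $H$ be rational and analytic in $\operatorname{Re}s\geq-a$, with positive real part on the boundary including infinity. Then $2\operatorname{Re}H(\mathrm j\omega-a)=|M(\mathrm j\omega)|^2$, where $M$ and $1/M$ are stable and proper and $M(\infty)>0$. The Poisson formula gives $M(a)^2=2\mathcal G_a(H)$. We regard $M$ as an invertible causal operator on $L^2(0,\infty)$. Its adjoint satisfies $M^*\mathrm e^{-a\tau}=M(a)\mathrm e^{-a\tau}$.

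(a) The Cauchy–Schwarz inequality gives $|G|\le\sqrt{1-b}$ in $\operatorname{Re}s\ge-a$. So we may take $H=1-G$, with $M(\infty)=\sqrt2$. The second entry of the minimum in (7) is at most one, so (7) is linear. For $\chi=\mathrm e^{-a\tau}x_a$ it reads $M^*M\chi=b\,\mathrm e^{-a\tau}$. Hence $M\chi=b\,\mathrm e^{-a\tau}/M(a)$, and evaluation at $\tau=0$ gives

$$x_a(0)=\frac b{\sqrt2\,M(a)}.\tag{15}$$

In both cases of (5), $\mathcal G_a(F)=F(0)\mathcal G_a(H)/b$. For the lag case this uses $\operatorname{Re}F=k\operatorname{Re}H/|H|^2$ and the fact that $|H|^2$ has geometric mean $H(0)^2=b^2$. Insert (15) into (8).

(b) Take $H=F$ and $a=\underline a$. Let $\chi(\tau)=\mathrm e^{-a\tau}q(t-\tau)$ on $[0,t]$, and $\chi=0$ afterwards. Parseval's identity gives

$$2\int_0^t\mathrm e^{-2a\tau}p(t-\tau)\,\mathrm d\tau=2\Big\langle M\chi,\frac{\mathrm e^{-a\tau}W}{M(a)}+\epsilon_t\Big\rangle_{L^2}-\|M\chi\|_{L^2}^2.\tag{16}$$

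The term $\epsilon_t$ stems from $\rho$ and tends to zero in $L^2$. Completing the square bounds (16) by $\|W\|^2/(2aM(a)^2)+o(1)$, and (3) gives the claim.

(c) For small $a$, part (b) applies. For an infinite past, (16) is maximized by $M\chi=\mathrm e^{-a\tau}W/M(a)$. The corresponding $q(-\tau)$ is the step response of $W/(M(a)M(s-a))$. The numerator and denominator of $M$ can be taken continuous in $a$ and Hurwitz at $a=0$. So this response converges exponentially to $q_\infty=W/(F(0)+F(-2a))$, uniformly for small $a$.

Put $q=q_\infty$ for $t>0$, and let $p_\infty=q_\infty^\top(W-F(0)q_\infty)$. Then $\int_{\mathbb R}|p-p_\infty|\le C\|W\|^2$ with $C$ independent of small $a$, and $p_\infty\to\|W\|^2/(4F(0))$ as $a\to0$. The bounded solution of $\dot V=-2aV+2p$ thus satisfies

$$V(0)=R_\mathrm S(a),\qquad V\ge p_\infty/a-2C\|W\|^2>0$$

for small $a$. Replace $q-q_\infty$ by the sum of its translates by multiples of $\Lambda$. On $[-\Lambda/2,\Lambda/2]$, this changes $V$ by a uniformly small amount when $\Lambda$ is large. The periodic $V$ is then positive. It is realized by $e=\sqrt{V/P}$ and the bounded regressor $\beta=q/y$. $\square$

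The arithmetic mean that corresponds to $\mathcal G_a(F)$ is $F(0)$. Relative to the static law with gain $F(0)$, memory thus enlarges $R_\mathrm S$ by the ratio of an arithmetic to a geometric mean.

### 3.3 Proportional Integral Update Law

**Theorem 9.** For the PI law with $\gamma,\sigma>0$ and $k\ge0$, we have $R(\bar a)\le r^2\le R(\underline a)$ with

$$R(a)=\frac{\sigma\|W\|^2}{4a}\,\Pi.$$

The factor $\Pi$ is as follows, with $\mu,\nu$ from (6).

(a) If $k=1/\sigma$, then $\Pi=1$.

(b) If $k>0$ and $\mu\ge2a$, then
$$\Pi=\frac{\mu\nu}{\big(a+\sqrt{(\mu-a)(\nu-a)}\big)^2}.$$

(c) If $0<k\ne1/\sigma$ and $\mu<2a$, then $\Pi=4\nu\,\xi_1(T)^2/\mu$. Here
$$\dot\xi=\frac\mu2\begin{pmatrix}1\\1\end{pmatrix}-\begin{pmatrix}a&\nu-a\\\mu-a&a\end{pmatrix}\xi,\qquad\xi(0)=\begin{pmatrix}1\\0\end{pmatrix},\tag{17}$$
and $T<\infty$ is the first time at which $\xi_1=\xi_2$.

(d) If $k=0$, put $\mu=\gamma\sigma$. Then $\Pi=\mu/(\mu-a)$ for $\mu\ge2a$, and $\Pi=4a/\mu$ otherwise.

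**Proof.** For $k>0$, Theorem 6 gives $\Pi=4x_a(0)^2/b$. In (a), $g=0$ and $x_a=1/2$. In (b), Theorem 8(a) applies, and we use (15) with

$$M(s)=\sqrt2\,\frac{s+\sqrt{(\mu-a)(\nu-a)}}{s+\nu-a}.$$

In (c), $\int\mathrm e^{2a\theta}g>1$, so the time $T$ of Lemma 14(b) is finite. On $[0,T]$, the functions $X=b+G^+x=x+\tilde x$ and $Y=G_a^-x=x-\tilde x$ satisfy

$$X'=\nu X-\mu-(\nu-\mu)x,\qquad Y'=(2a-\nu)Y+(\nu-\mu)x.$$

Since $x(T)=1$ and $\tilde x(T)=0$, the vector $\xi(t)=(x,\tilde x)^\top(T-t)$ solves (17). Finally, $Y(0)=0$ and $Y>0$ on $(0,T]$, which identifies $T$ as the first crossing.

For (d), let $\lambda=\min\{\underline a,\mu/2\}$, $z=W-\hat W$ and $V_1=V+\|z\|^2/\gamma$. Then

$$\dot V_1\le-2\lambda V_1-2(\sigma-\lambda/\gamma)\|z\|^2+2\sigma\|z\|\|W\|\le-2\lambda V_1+\frac{\sigma\mu\|W\|^2}{2(\mu-\lambda)},$$

which gives the upper bound.

For the lower bound, fix $0<\vartheta'<\vartheta<1$ and take $q=(\sigma(1-\vartheta)+v)W$. Here $v\ge0$ is a continuous periodic train of pulses of area $\vartheta'/\gamma$. For long periods, the periodic response is $\hat W=c(t)W$ with $1-\vartheta\le c<1$, so $p>0$.

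Let the period grow and the pulse width shrink. Before a pulse, $p$ tends to $\sigma\vartheta(1-\vartheta)\|W\|^2$. Over the pulse, the integral of $2p$ tends to $(\vartheta^2-(\vartheta-\vartheta')^2)\|W\|^2/\gamma$. With $\vartheta'\to\vartheta$, Lemma 15 gives

$$r^2\ge\frac{\|W\|^2}\gamma\Big(\frac\mu{\bar a}\vartheta(1-\vartheta)+\vartheta^2\Big).$$

The supremum over $\vartheta\in(0,1)$ is $R(\bar a)$. $\square$

By (d), the classical $\sigma$-modification has $r^2=\|W\|^2/\gamma$ for *every* plant with $\gamma\sigma\le2\underline a$. Reducing $\sigma$ further does not improve its worst case at all.

### 3.4 Optimality of the Static Update Law

In this section $F$ is any linear update law, with matrix gains, for which $S=(F(0)+F(0)^\top)/2$ is positive definite. The static laws with gains $F(0)$ and $S$ produce the same error dynamics. Put

$$q_0=\tfrac12S^{-1}W,\qquad p_0=\tfrac14W^\top S^{-1}W=\max_q\,q^\top(W-Sq).$$

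The first result holds for every plant and compares entire trajectories.

**Theorem 10.** Let $K+K^\top>0$. Let $e$ solve (1) on $[0,\infty)$ with the static law $\hat W=Sq$, a regressor satisfying Assumption 1, and a bounded $\eta$. For each $\varepsilon>0$ there are a bounded regressor, a free response and $\lambda\in(0,1)$ such that the loop with the law $F$ and the disturbance $\lambda\eta$ has a solution $e'$ with

$$\sup_{t\ge0}\|e'(t)-e(t)\|\le\varepsilon.$$

In particular, the worst-case residual error of $F$ is at least that of the static law.

**Proof.** Let $v=\beta^\top(W-Sq)$, so that $yv\le p_0$. By (3), $e$ is bounded, and hence so is $v$.

*Step 1: a nearby trajectory.* Let $v'=\lambda v+\varepsilon_1d$, where $d(t)\in[0,1]$. Let $e'$ solve $\dot e'=Ae'+B(v'+\lambda\eta)$ with $e'(0)=\lambda e(0)$, and put $y'=B^\top Pe'$. Choose $\lambda$ close to one and then $\varepsilon_1>0$ small. For every such $d$, we then have $\sup\|e'-e\|\le\varepsilon$ and

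$$y'v'\le p_0-2\delta_0,\qquad\delta_0=(1-\lambda^2)p_0/4.$$

Given $\vartheta>0$, we can choose $c_0>0$ and $d$ so that $Z=\{t:|y'(t)|\le c_0\}$ has measure at most $\vartheta$ in each interval $[j,j+1]$. To see this, let $d$ equal a constant $d_j$ on that interval. Its contribution to $y'$ there is $\varepsilon_1d_jh(t-j)$, where $h$ is the step response of $B^\top P(sI-A)^{-1}B$. The mean of the measure over $d_j\in[0,1]$ is at most

$$\int_0^1\min\{1,\,2c_0/(\varepsilon_1|h(t)|)\}\,\mathrm dt.$$

This tends to zero with $c_0$, because $h$ is analytic and $\dot h(0)>0$. So suitable $d_j$ can be chosen successively.

*Step 2: matching the power.* We seek $q=\phi(t)q_0$, with $\phi=1$ in the past. Put $\kappa=q_0^\top Kq_0>0$, $f_0=q_0^\top fq_0$, $\delta=f_0*(\phi-1)$ and $c=p_0+\kappa-\delta$. Then $q_0^\top(W-\hat W)=c-\kappa\phi$, and we require

$$\phi(c-\kappa\phi)=y'v'.\tag{18}$$

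Suppose $|\delta|\le\delta_0$. At $\phi=1$ the left side exceeds the right side by at least $\delta_0$. Hence (18) has two roots $\phi_-<1<\phi_+$. They are Lipschitz in $\delta$, and $c_1\le|\phi_\pm-1|\le C$ with positive constants independent of $d$.

For $\phi=\phi_+$ outside $Z$, take $\beta=\phi_+q_0/y'$. For $\phi=\phi_-$, take

$$\beta=\frac{2v'q_0}{c+\sqrt{c^2-4\kappa y'v'}}.$$

Both choices are bounded and satisfy $\beta y'=q$ and $\beta^\top(W-\hat W)=v'$. It remains to select the roots so that $\phi=\phi_-$ on $Z$ and $|\delta|\le\delta_0$.

*Step 3: selecting the roots.* Let $I(t)=\int_0^t(\phi-1)$, and divide time into steps of length $\Delta$. On a step that begins with $I<0$, use $\phi_+$ outside $Z$. At all other times use $\phi_-$. For now, evaluate the roots with $\delta$ saturated at $\pm\delta_0$. On each step this defines $\delta$ through a Volterra equation with Lipschitz nonlinearity, which has a unique solution.

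Clearly $I\le C\Delta$. A maximal run of steps beginning with $I<0$ starts from $I\ge-C\Delta$. During a time $\ell$ of this run, $I$ changes by at least $c_1\ell-(C+c_1)\vartheta(\ell+2)$. For small $\vartheta$ it follows that

$$|I|\le C\Delta+2(C+c_1)\vartheta.$$

For any smooth $f_1$ with compact support in $(0,\infty)$,

$$|\delta|=|f_0*\dot I|\le C\|f_0-f_1\|_{L^1}+\|\dot f_1\|_{L^1}\sup|I|.$$

Choose $f_1$ close to $f_0$, and then $\Delta$ and $\vartheta$ small. Then $|\delta|\le\delta_0$, so the saturation is inactive. $\square$

The comparison is strict for proportional $P$ and $Q$, and then needs no feedthrough.

**Theorem 11.** Let $Q=2aP$. The static law with gain $S$ has $r^2=W^\top S^{-1}W/(4a)$. For the law $F$, the value $r^2$ is at least as large. It is strictly larger unless $W^\top S^{-1}f=0$ almost everywhere. Thus a law with $f\neq0$ is strictly worse for all $W$ outside a proper subspace.

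**Proof.** For the static law, $p\le p_0$ gives $r^2\le p_0/a$. For either law, Lemma 15 with $q=q_0$ gives $r^2\ge p_0/a$.

If $q_0^\top f\ne0$, there is a frequency with $q_0^\top(F(0)-F(\mathrm j\omega))\ne0$. Take $q=q_0+\varepsilon h$, where $h$ is a sinusoid of this frequency with periodic response $Fh$. Since $W-F(0)q_0=F(0)^\top q_0$,

$$p=p_0+\varepsilon\,q_0^\top\big(F(0)h-Fh\big)+O(\varepsilon^2).$$

For suitable $h$, the linear term is a nonzero sinusoid, and it remains so after filtering with $\mathrm e^{-2a\tau}$. For small $\varepsilon$, Lemma 15 gives $r^2>p_0/a$. $\square$

**Corollary 12.** Let $Q=2aP$ and fix $\gamma,\sigma>0$. The unique feedthrough gain that minimizes $r$ for the PI law is $k=1/\sigma$. For fixed $k>0$, deleting the integrator decreases $r$ if $k>1/\sigma$ and increases it if $k<1/\sigma$.

**Proof.** The DC gain is $1/\sigma$ for every $k$, and $f=0$ only for $k=1/\sigma$. So Theorem 11 gives the first claim. The static law with gain $k$ has $r^2=\|W\|^2/(4ak)$, which settles $k>1/\sigma$. For $k<1/\sigma$, (8) reads $r^2=\|W\|^2x_a(0)^2/(ak)$. Here $2x_a(0)=b+\int gx_a<1$, since $g>0$ and $x_a<1$ near zero. $\square$

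Kaufmann and Reger (2024) observe this threshold in their second-order example. Corollary 12 establishes it for the worst case over all regressors.

### 3.5 Higher-Order Update Laws

**Theorem 13.** Let $Q=2aP$.

(a) Let two laws satisfy Assumption 4 with the same $b$ and $F(0)$. If $\int_t^\infty g_1\le\int_t^\infty g_2$ for all $t$, then $r_1\le r_2$.

(b) An interlacing law of order at least two has a strictly larger $r$ than the PI law with the same feedthrough, the same DC gain and the same initial slope $f(0)$ of the step response.

**Proof.** By (10) and (14), $r^2$ equals $\|W\|^2/(bF(0))$ times the maximum of $J_a$ over continuous non-decreasing functions into $(0,1]$. For such a function,

$$(G^+x)(\tau)=(1-b)x(\tau)+\int_\tau^\infty\Big(\int_{\theta-\tau}^\infty g\Big)\,\mathrm dx(\theta).$$

Hence $J_a(x)$ is non-decreasing in the tail of $g$, which proves (a).

In (b), the tail is $\sum_ic_i\mathrm e^{-\nu_it}$, with $c_i>0$ and $\sum c_i=1-b$. The matching PI law has the same $b$ and the same $g(0)=|f(0)|/k$. Its tail is therefore $(1-b)\mathrm e^{-\nu t}$ with $\nu=\sum c_i\nu_i/(1-b)$. By Jensen's inequality, this is strictly smaller for $t>0$. The maximizer $x_a$ of the PI law is not constant, by (7). So $J_a(x_a)$ is strictly larger for the higher-order law. $\square$

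## 4. Illustrative Example: Second-Order Plant

Take

$$A=\begin{pmatrix}0&1\\-1&-\sqrt2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad P=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix}.$$

Then $Q=\sqrt2P$, so the formulas are exact with $a=1/\sqrt2$. Kaufmann and Reger (2024) use this plant with a different $P$, but with the same vector $PB=(1\ \ \sqrt2)^\top$. The controllers therefore coincide, and only the norm used to measure $e$ differs.

We keep their values $\gamma=2$, $\sigma=0.2$ and $W=(1\ \ 1)^\top$. Theorems 9 and 11 give the following rounded values.

| Feedthrough $k$ | 0 | 2.5 | 5 | 10 |
|---|---|---|---|---|
| $r^2$ for the PI law | 1 | 0.192 | 0.141 | 0.217 |
| $r^2$ for the static law with gain $k$ | – | 0.283 | 0.141 | 0.071 |
| Burst duration $T$ from (17) | – | 2.10 | – | 2.31 |

For every $k$, equilibria of the PI loop satisfy $V\le p_0/a\approx0.141$. A steady-state analysis therefore cannot separate the four PI designs. Without feedthrough, bursts exceed the equilibrium bound by a factor of about seven. Raising $k$ from $5$ to $10$ increases the worst case by about half, although the gain of the update law rises at every nonzero frequency.

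## 5. Conclusion

For the scalar-gain laws of Assumption 4, one obstacle equation determines the worst-case residual error. The value is exact for $Q=2aP$, and otherwise $r^2$ is determined within the factor $\bar a/\underline a$. At equal DC gain, the static law is optimal for every plant among stable linear laws with positive definite feedthrough. For $Q=2aP$ it is strictly optimal for almost all weights.

These statements concern an adversarial regressor, and a particular regressor may give a much smaller error. The model contains no measurement noise or actuator dynamics, both of which can favor a small feedthrough. We have not determined exact values under nonzero unstructured uncertainty or for general matrix-valued laws with memory.

## Appendix

**Lemma 14.** Let Assumption 4 hold and $a>0$.

(a) Equation (7) has a unique solution $x=x_a$ with values in $[0,1]$. It is continuous, non-decreasing in $\tau$ and in $a$, and satisfies $b/2\le x(0)\le1/2$. The $j$-th iterate from zero is within $(1-b/2)^j$ of $x$.

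(b) Let $T=\inf\{\tau:x(\tau)=1\}\in(0,\infty]$. Then $\tilde x=x-G_a^-x$ for $\tau\le T$, and $\tilde x=0$ for $\tau\ge T$. If $\int\mathrm e^{2a\theta}g>1$, then $T<\infty$.

(c) There is a continuous, integrable and vanishing $m>0$ with $m(0)=1$ such that $\mathrm e^{2a\tau}m$ is non-decreasing and
$$mx-g*(mx)=m\tilde x=\mathrm e^{-2a\tau}\tilde x.$$

(d) We have $b\int mx=J_a(x)=x(0)^2/a$.

**Proof.** (a) The right-hand side of (7) is monotone in $x\geq0$ and in $a$. It maps nonnegative non-decreasing functions to such functions. The iterates $x^j$ from zero therefore increase to a solution with the stated monotonicity. Convolutions of a locally integrable and a bounded function are continuous, so the solution is continuous. The bounds on $x(0)$ follow from $(G_a^-x)(0)=0$.

Any solution $x$ satisfies $x\ge x^j$. If $x^j\ge\lambda x$ with $\lambda\in[0,1]$, then

$$x^{j+1}\ge\lambda x+(1-\lambda)b/2\ge\big(\lambda+(1-\lambda)b/2\big)x.$$

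This gives the rate of convergence and uniqueness.

(b) For $\tau\le T$ we have $2x=b+G^+x+G_a^-x$, and for $\tau\ge T$ we have $x=1$. The two identities follow from (9). If $T=\infty$, the limit $x_\infty\in(0,1]$ satisfies

$$2x_\infty=b+(1-b)x_\infty+x_\infty\int\mathrm e^{2a\theta}g.$$

This forces $\int\mathrm e^{2a\theta}g\le1$.

(c) Put $\psi=x$ for $\tau\le T$. If $T<\infty$, continue $\psi$ by the Volterra equation $\psi=G_a^-\psi$. By (b), $(G_a^-x)(T)=1$. So the Picard iterates starting from $x$ are continuous and non-decreasing, and so is their locally uniform limit $\psi$. Moreover, $\psi-G_a^-\psi=\tilde x$ on $[0,\infty)$.

Define $m=\mathrm e^{-2a\tau}\psi/x$. Then $\mathrm e^{2a\tau}m$ equals one up to $T$ and equals $\psi$ afterwards. This gives the monotonicity and the stated identities. These imply $mx=\mathrm e^{-2a\tau}\tilde x+g_**(\mathrm e^{-2a\tau}\tilde x)$ with the integrable kernel $g_*=g+g*g+\dots$. Hence $mx$ is integrable and vanishing, and so is $m$, because $x\ge b/2$.

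(d) Fubini's theorem and (c) give

$$\int mx\,G^+x=\int x\,\big(g*(mx)\big)=\int mx(x-\tilde x).$$

Inserting $G^+x=\tilde x+x-b$ yields $b\int mx=2\int mx\tilde x=J_a(x)$.

Next, $G^+x$ is absolutely continuous with derivative $\int_\tau^\infty g(\theta-\tau)\,\mathrm dx(\theta)$. Integration by parts and Fubini's theorem give

$$aJ_a(x)=x(0)\tilde x(0)+\int\mathrm e^{-2a\tau}\,\mathrm d(x\tilde x)=x(0)\tilde x(0)+\int\mathrm e^{-2a\tau}\big(\tilde x-x+G_a^-x\big)\,\mathrm dx.$$

By (b), the last integrand is zero up to $T$, and $\mathrm dx=0$ afterwards. Also $\tilde x(0)=x(0)$. $\square$

**Lemma 15.** Consider any linear update law. Let $q$ be continuous and periodic, let $\hat W$ be its periodic response, and suppose $p=q^\top(W-\hat W)>0$. Then, for every plant,

$$r^2\ge\max_t\ 2\int\mathrm e^{-2\bar a\tau}p(t-\tau)\,\mathrm d\tau.$$

**Proof.** Solve $\dot e=Ae+Bp(t)/y$ from a state with $y>0$. As long as $y>0$, we have $\dot V=-e^\top Qe+2p$, so $e$ stays bounded. Since $\min p>0$, the derivative $\dot y=B^\top PAe+B^\top PB\,p/y$ is positive for small $y$. Hence the solution exists for all $t\ge0$, and $y\ge c$ for some $c>0$.

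The regressor $\beta(t,e)=q(t)/\max\{B^\top Pe,c\}$ is bounded. With this regressor, $e$ and the periodic $\hat W$ solve (1), (4). The claim follows from $\dot V\ge-2\bar aV+2p$. $\square$
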